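# Almost-Sure Motion Planning for Stochastic Multi-Mode Systems Is $\Sigma^1_1$-Complete in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic multi-mode system, a controller repeatedly picks a mode and a dwell time, and the state moves for that time at a random rate drawn from the mode. Whether every point of a bounded, connected, open safety set can be steered almost surely near every other point is decidable in polynomial time. We study the question for a given start and a given target, and show that it is $\Sigma^1_1$-complete in bounded open polygonal subsets of the plane. Hardness holds for one fixed workspace, a fixed target disc and a single finitely supported mode, so that the controller chooses only dwell times. The set of winning starts of this instance is not Borel. Hardness also holds for two fixed modes with piecewise constant densities, even when we are promised that a given open box of starts is entirely winning or entirely losing. The modes in both constructions have disconnected supports.

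## 1 Introduction

A motion planner usually sees a vehicle through a few noisy motion primitives. Somenzi, Touri and Trivedi [15] modeled this situation by *stochastic multi-mode systems*, adding bounded random rates to the constant-rate systems of Alur, Trivedi and Wojtczak [1]. They chose the model for the sake of decidability: it has no discrete locations, guards or resets. They proved that, in a bounded connected open safety set, every start can be steered almost surely to every neighborhood of every target exactly when the mean rates positively span the space.

Many vehicles fail this test, for instance one that cannot move against a current on average. The planning algorithm of [15] then gives up, although the particular task may be feasible. What a planner needs to know is whether *this* start can be steered to *this* target among *these* obstacles. Without noise, Krishna, Kumar, Somenzi, Touri and Trivedi [11] showed that the question is decidable in every dimension when the obstacles are closed polyhedra.

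We determine the complexity of the same question with noise. It is $\Sigma^1_1$-complete in bounded planar workspaces, and so lies outside the arithmetical hierarchy. One finitely supported mode suffices. In a single fixed instance, the winning region is not Borel, and some rational start has a winning policy but no computable, or even hyperarithmetical, one. Dimension two is optimal.

Hardness does not depend on atoms in the noise or on an exactly placed start. It persists for two modes with densities and an open box of starts. Our constructions do use exactly placed walls, and modes whose means lie outside their supports. When the means lie in the supports and in a common open half-space, we show that the mean rates settle the question up to an arbitrarily small enlargement of the safety set and the target.

Earlier undecidability results in this area rest on other features. The one in [11] needs a safety set that is not open. Bouyer et al. [5] encode counter machines in stochastic hybrid systems by means of locations and guards. Adversarial rates are studied by Bhave et al. [4]. For probabilistic programs, almost-sure termination is $\Pi^0_2$-complete [9], and positive almost-sure termination with nondeterminism is $\Pi^1_1$-complete [12].

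We borrow three ideas. Jeż and Okhotin [8] showed that greatest solutions of equations over sets of integers, with union, intersection and addition, are the $\Sigma^1_1$ sets. We prove and use an analogue for bounded sets of reals. Expressing recurrence by a guessed countdown is standard for countable nondeterminism [2, 7]. Cycles in which every random step may end the process occur in the bi-martingales of Aumann and Hart [3] and in the normal form of [12]. Our task is to force such computations on a controller that may use any dwell time anywhere in an open planar set.

Section 2 collects background and Section 3 states the results. Section 4 builds workspaces that simulate a finite network of moves. Sections 5 and 6 treat discrete and continuous noise. Section 7 proves the upper bound and draws the algorithmic consequences.

## 2 Preliminaries

We write $B(x,r)$ for the open Euclidean ball and $\overline\mu$ for the mean of a distribution $\mu$. Sums of sets are Minkowski sums, and $\sup\emptyset=-\infty$. Given an integer base $\beta$ and a digit sequence $r$, put
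$$[r]=\sum_{i\ge0}r_i\beta^{-i-1}.$$
On sequences with digits in $\{0,\dots,\beta-2\}$, this map is injective and preserves the lexicographic order.

### 2.1 Martingales

We use optional stopping, and Doob's inequality $P(\max_{k\le n}\|M_k\|\ge r)\le \mathbb E\|M_n\|^2/r^2$ for a martingale $M$. See [6].

### 2.2 The Analytical Hierarchy

A set is $\Sigma^1_1$ if it is defined by an existential quantifier over $\mathbb N^{\mathbb N}$ followed by an arithmetical formula. Complements of such sets are $\Pi^1_1$. A set of binary sequences is $\Pi^0_1$ if some Turing machine runs forever exactly on its members. We use four classical facts [10, 13, 14].

* **(F1)** Every $\Sigma^1_1$ set $\mathcal A\subseteq\{0,1\}^{\mathbb N}$ has the form $\{\alpha:\exists\omega\in\mathbb N^{\mathbb N}\ \forall n\ R(\alpha|_n,\omega|_n)\}$ with $R$ decidable.
* **(F2)** There are uniformly computable trees $\mathcal T_n\subseteq\mathbb N^{<\mathbb N}$ such that $\mathrm{IF}=\{n:\mathcal T_n\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete under many-one reductions. No $\Sigma^1_1$-complete set is $\Pi^1_1$.
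* **(F3)** Some $\Sigma^1_1$ subset of $\{0,1\}^{\mathbb N}$ is not Borel.
* **(F4)** (Kleene.) If $\Phi(n,\omega)$ is arithmetical, then the set of $n$ such that $\Phi(n,\omega)$ holds for some hyperarithmetical $\omega$ is $\Pi^1_1$.

## 3 Problem Formulation

A *stochastic multi-mode system* $\mathcal M$ is a finite set of compactly supported distributions on $\mathbb R^n$, called modes. Let $L$ bound the norms of all rates. Set $t_0=0$ and $y(0)=x_s$. At step $k$, a *policy* chooses a mode and a dwell time $d(k)\ge0$ as measurable functions of the past rates. A fresh rate $\eta_{k+1}$ is drawn from that mode, and
$$t_{k+1}=t_k+d(k),\qquad y(k+1)=y(k)+d(k)\eta_{k+1}.$$
The trajectory $x(t)$ interpolates linearly, with $x(t_k)=y(k)$. We call each of its segments a *flight*. The *expected system* has the deterministic rates $\overline\mu$, $\mu\in\mathcal M$. All policies that we construct use positive dwell times.

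**Definition 1 (Winning).** Fix a safety set $S$ and a target $x_t$. The start $x_s$ *wins with tolerance $\varepsilon$* if, under some policy, there is almost surely a $k$ with $y(k)\in B(x_t,\varepsilon)$ and $x([0,t_k])\subseteq S$.

A *workspace* is a connected finite union of bounded open rational polytopes. A mode is *discrete* if it is a finite rational mixture of point masses at rational points. It is *continuous* if it is a finite rational mixture of uniform distributions on full-dimensional rational simplices.

**Problem 1.** Given a system of discrete or continuous modes, a workspace $S$, and rational $x_s$, $x_t$ and $\varepsilon>0$, decide whether $x_s$ wins with tolerance $\varepsilon$.

Our main results are the following two theorems.

**Theorem 1.** *For every $\Sigma^1_1$ set $\mathcal A\subseteq\{0,1\}^{\mathbb N}$ there are a planar system with one discrete mode, a workspace, a rational target, a base $\beta\ge5$ and vectors $a,b\in\mathbb Q^2$ with $b\neq0$ such that*
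$$\alpha\in\mathcal A\iff a+[\alpha]\,b\ \text{ wins with tolerance }1 .$$
*With two discrete modes, the equivalence can be made to hold for all tolerances in $(0,1]$ simultaneously.*

**Theorem 2.** *There are a fixed planar system with two continuous modes, a fixed rational target, and computable sequences of workspaces $S_n$ and nonempty open rational boxes $O_n\subseteq S_n$ such that:*

a. *if $n\in\mathrm{IF}$, then every point of $O_n$ wins in $S_n$ with every tolerance;*

b. *if $n\notin\mathrm{IF}$, then no point of $O_n$ wins in $S_n$ with tolerance $1$.*

We need one elementary tool, a local version of the path-following result of [15].

**Lemma 1.** *Let $G\subseteq S$ be open sets. If the expected system can reach $G$ from $x$ inside $S$, then $\mathcal M$ can do so almost surely.*

**Proof.** The set $R\subseteq S$ of points from which the expected system can reach $G$ inside $S$ is open. For $x\in R$ fix a successful schedule, of duration $T$. Its path lies in $R$. Choose $r>0$ such that the $3r$-neighborhood of the path lies in $R$ and that of its endpoint lies in $G$. Split the schedule into steps of duration at most $\theta$, where $2L\theta<r$ and $L^2T\theta\le r^2/2$.

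Run this schedule from any point of $B(x,r)$, and abort when the accumulated noise reaches norm $r$ at the end of a step. The trajectory stays in $R$. By Doob's inequality it ends in $G$ with probability at least $1/2$. Countably many of the balls $B(x,r)$ cover $R$, so such attempts can be repeated measurably until one succeeds. $\square$

By alternating modes quickly, the expected system can follow any closed segment in $S$ whose direction lies in the cone generated by the means.

## 4 Corridor Dynamics

We now work in the plane, with horizontal coordinate $u$ and vertical coordinate $h$. A function is *rising* if, up to a positive factor and an additive constant, it is $h+\sigma u$ with $|\sigma|\le1$, or $h-\frac12|u-u_0|$ for some $u_0$. For a parameter $s\in(0,1)$ put
$$f_1=h+u,\qquad f_2=h-u,\qquad f_3=su-h .$$

**Definition 2 (Network).** A *network* consists of a rational $s\in(0,1)$ and a finite set $P\subset\mathbb Q^2$ of *sites* with distinct abscissas. Each site $p$ has

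* a *window*, which is a nonempty open triangle $U_p=\{\xi:f_i(\xi)<c_{p,i},\ i=1,2,3\}$ with rational bounds $c_{p,i}$;
* one or more *options*, each a possibly empty subset of $P\setminus\{p\}$.

The vectors $q-p$, for $q$ in an option of $p$, are the *edges*. We require that there is an edge, and that every edge has slope in $(-1,1)\setminus\{s\}$.

For a family $A=(A_p)_{p\in P}$ of planar sets, define
$$\mathrm{Pre}_p(A)=\{\xi\in U_p:\ \exists\text{ option }N\text{ of }p\ \ \exists\tau\in\mathbb R\ \ \forall q\in N:\ \xi+\tau(q-p)\in A_q\}.$$
The family is *invariant* if $A_p\subseteq\mathrm{Pre}_p(A)$ for all $p$. One should think of $\xi$ as a small offset from $p$, and of $\tau$ as a small adjustment of the dwell time. The controller picks $N$ and $\tau$, and chance picks $q$.

We consider three types of system: (I) one discrete mode, (II) two discrete modes, and (III) two continuous modes.

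**Theorem 3.** *Given a network and a type, there are a system of that type, rationals $\delta,H>0$, a rational target, and a workspace $S$ containing every $p+\delta^2U_p$, with the following properties.*

a. *If $A$ is invariant and $\xi\in A_p$, then $p+\delta^2\xi$ wins with tolerance $H$. In types II and III it wins with every tolerance.*

b. *There are sets $F_p$, containing every $\xi\in U_p$ for which $p+\delta^2\xi$ wins with tolerance $H$, such that the sets $\Lambda_p=\mathrm{Pre}_p(F)$ satisfy*
$$\sup_{F_p}f\le\sup_{\Lambda_p}f\qquad\text{for every rising }f. \tag{1}$$

c. *In types I and II, for each $\xi\in F_p\setminus\Lambda_p$ there is $\xi'\in\Lambda_p$ with $h(\xi')>h(\xi)$.*

d. *If only the windows vary, inside a fixed bounded set, then the system, the target, $\delta$ and $H$ can be kept fixed, and $S$ is computable from the windows.*

After giving the construction, we show that the intended moves win (Lemma 2), that a start in the middle of a corridor loses (Lemma 3), and that only intended moves can leave a site (Lemma 4).

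**Rates.** List all pairs of a site and one of its options as $(p_j,N_j)$. Choose distinct rationals $d_j\in(1,2)$ so that, whenever $i\ne j$ and $q\in N_i$, the point $p_j+(d_j/d_i)(q-p_i)$ does not have the abscissa of a site. Since no edge is vertical, this excludes only finitely many values of each ratio. Put
$$V_0=\{(q-p_j)/d_j:\ q\in N_j,\ j\text{ arbitrary}\},\qquad V=V_0\cup\{g_1,g_2,g_3\},$$
where $g_1=\gamma(-1,1)$, $g_2=\gamma(1,1)$ and $g_3=\gamma(1,s)$. Thus $f_i(g_i)=0$. An *exit* is a point $p_j+d_jv$, with $v\in V$, that does not belong to $N_j$.

Take the rational $\gamma>0$ so small that the discs $B(p,10\gamma)$, $p\in P$,

* have disjoint horizontal projections;
* meet no segment $p'+[0,3]v$, with $p'\in P$ and $v\in V_0$, except those through their own center;
* meet no vertical line through an exit arising from $V_0$.

**Workspace.** Let $\Gamma$ be the union of the segments $p+[0,3]v$ over $p\in P$ and $v\in V$. Choose $H$ with $\Gamma\subset(-H/10,H/10)^2$. Let $\Gamma'$ be the union of the vertical segments $e+\{0\}\times[0,2H]$ over the exits $e$. With $D=(-\delta,\delta)^2$, let $S$ be the union of

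* the *corridors* $p+D+[0,3]v$, for $p\in P$ and $v\in V_0$;
* the *guard corridors* $(p+D+[0,3]g_i)\cap\{x:f_i(x-p)<\delta^2c_{p,i}\}$, for $p\in P$ and $i=1,2,3$;
* the *chimneys* $\Gamma'+D$;
* the *hall* $Q=(-H,H)\times(H,3H)$.

The target is $x_t=(0,2H)$. From now on $\delta$ is sufficiently small. The threshold, like all $O(\cdot)$ constants, depends on the windows only through a bounded set containing them. The set $S$ is connected, because every site has an exit on its $g_1$-corridor.

**Modes.** Give weight $1$ to each rate in $V\setminus\{g_1,g_2\}$, and let $M$ be a large integer. In type I, give $g_1,g_2$ the weights $M-w,M+w$, with $w$ chosen to make the mean vertical. In types II and III, use the two weightings $(M,3M)$ and $(3M,M)$. Then normalize.

In type III, let $\Delta$ be the triangle with vertices $(0,0)$ and $(\pm\frac14,1)$. Spread the mass of $g_3$ uniformly over $g_3+\delta^2\Delta$, and that of every other $v$ uniformly over $v-\delta^2\Delta$. These triangles are disjoint, so the rate reveals $v$.

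As $M\to\infty$ and $\delta\to0$, the means tend to $\gamma(0,1)$ in type I and to $\gamma(\pm\frac12,1)$ otherwise, and $\mathbb E|u(\eta)|\to\gamma$. Fix a large $M$. Then each rising $f$ has a constant $c>0$, independent of $\delta$, such that in every mode
$$\mathbb E f(x+d\eta)\ge f(x)+cd\qquad(x\in\mathbb R^2,\ d\ge0). \tag{2}$$
In types II and III the cone of the means contains $C_0=\{|u|<h/3\}$. The bound $L$ can also be taken independent of $\delta$.

**Lemma 2.** *Property (a) holds.*

**Proof.** First let $x\in e+D$, where $e$ is an exit. The expected system can move up the chimney by $2H$, which brings it into $B(x_t,H)$. In types II and III it can instead move up by $3H/2$ and then go straight to $x_t$ inside $Q$, in a direction with $|u|\le h/4$. By Lemma 1, $x$ wins with the stated tolerances.

Now let $z=p+\delta^2\xi$ with $\xi\in A_p$. Choose an option $N_j$ and a number $\tau$ witnessing invariance, with $\tau=0$ if $N_j$ is empty. Since the windows are bounded, $\tau=O(1)$. Use a fixed mode with dwell time $d=d_j(1+\delta^2\tau)\in(0,3)$.

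In the discrete types every flight stays in its corridor. For the guard corridors this follows from $\xi\in U_p$ and $f_i(g_i)=0$. For $q\in N_j$ we have
$$z+d\,\frac{q-p}{d_j}=q+\delta^2\bigl(\xi+\tau(q-p)\bigr), \tag{3}$$
and the new offset lies in $A_q$. Every other rate lands within $O(\delta^2)$ of an exit. The rate $g_1$ always leads to an exit, so repeating the move reaches some $e+D$ almost surely.

In type III the controller keeps $z$ as a reference point and maintains
$$x\in p+D,\qquad x\in(z-C_0)\cup\{z\}$$
for the true position $x$. If $x\ne z$, the segment from $x$ to $z$ enters the open set $(z-C_0)\cap(p+\delta^2U_p)$. The controller first moves into that set, using Lemma 1 inside $p+D$. It then uses the dwell time $d$.

Each flight stays within $O(\delta^2)$ of the axis of its corridor. Also $f_i\le0$ on the triangle that replaces $g_i$. Hence all flights are safe. A flight toward $q\in N_j$ ends within $O(\delta^2)$ of $q$. It differs from the new reference point (3) by a vector in $(x-z)-d\delta^2\Delta\subseteq-C_0\cup\{0\}$. So the conditions are maintained, and we conclude as before. $\square$

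Let $W$ be the set of points that win with tolerance $H$. A step, meaning a position with a choice of mode and dwell time, is *good* if for almost every rate the flight lies in $S$ and ends in $W$. By conditioning on the past, a winning policy almost surely takes only good steps until it arrives.

Call a point *plain* if it lies outside $\Gamma'\cup\overline Q$ and has a neighborhood in which $\Gamma$ is contained in a single line of slope in $[-1,1]$.

**Lemma 3.** *Every plain point has a neighborhood that misses $W$ for all small $\delta$.*

**Proof.** Let $x_0$ be plain. Choose $r>0$ and $f=h+\sigma u$, $|\sigma|\le1$, such that $B(x_0,4r)$ misses $\Gamma'\cup\overline Q$ and $f$ is constant on $\Gamma\cap B(x_0,4r)$. For small $\delta$, any two values of $f$ on $S\cap B(x_0,3r)$ differ by less than $4\delta$. Take $c$ from (2), and assume $4\delta L/c<r$.

A good step from $B(x_0,2r)$ lasts less than $4\delta/c$. Indeed, $f(\eta)\ge c$ with positive probability. After time $4\delta/c$ such a flight would still be in $B(x_0,3r)$, and would have raised $f$ by at least $4\delta$.

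Suppose that a policy wins from a point of $B(x_0,r)$. The first index $\nu$ with $y(\nu)\notin B(x_0,2r)$ is almost surely finite, and $y(0),\dots,y(\nu)\in S\cap B(x_0,3r)$. By (2) and optional stopping, $c\,\mathbb Et_\nu\le4\delta$. But $t_\nu\ge r/L>4\delta/c$, a contradiction. $\square$

Fix $\rho\in(0,\gamma)$ such that every $x$ with $0<\|x-p\|\le\rho$ for some site $p$ is plain. In type III let $\mathcal Z$ be the union of the boundaries of the triangles $p+\delta^2U_p$. In the other types let $\mathcal Z=\emptyset$. Define
$$W_p=\{\xi:\ p+\delta^2\xi\in(W\setminus\mathcal Z)\cap B(p,\rho)\}.$$
Put $F_p=W_p$ in types I and II, and $F_p=\overline{W_p}$ in type III. Let $\Lambda_p=\mathrm{Pre}_p(F)$. A step from $B(p,\rho)$ is *short* if all its possible endpoints lie in $B(p,\rho)$.

**Lemma 4.** *For small $\delta$, if $\xi\in W_p$ and some good step from $p+\delta^2\xi$ is not short, then $\xi\in\Lambda_p$.*

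**Proof.** Otherwise take a sequence of counterexamples with $\delta\to0$ at a fixed site $p$, allowing the windows to vary in a bounded set. Write $x=p+\delta^2\xi$, and let $d$ be the dwell time. Lemma 3 gives $x\to p$. Every $v\in V$ lies in the support of every mode, so $x+[0,d]v\subseteq\overline S$ and $x+dv\in\overline W$.

By the choice of $\gamma$, the point $p+4g_1$ is not in $\Gamma\cup\Gamma'\cup\overline Q$. Hence eventually $d\le4$, and we may assume $d\to d^*$. By Lemma 3, $p+d^*g_1$ is not plain. The only points of $p+[0,4]g_1$ that are not plain are $p$ and the exits $p+d_jg_1$ with $p_j=p$. If $d^*=0$, the step is eventually short. Therefore $d^*=d_j$ for an option $N_j$ of $p$.

Near $p+g_i/2$, the only piece of $S$ is the $i$th guard corridor of $p$. Since $d>1/2$, the point $x+g_i/2$ lies in that corridor, or in its closure in type III. Hence $\xi\in U_p$ in the discrete types. In type III we get $\xi\in\overline{U_p}$, and $x\notin\mathcal Z$ gives $\xi\in U_p$ again.

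Write $d=d_j(1+\delta^2\tau)$, and let $q\in N_j$. The point (3) tends to $q$. It lies in $W$ in the discrete types. In type III it lies in $\overline{W\setminus\mathcal Z}$, because $\mathcal Z$ is a null set. So eventually $\xi+\tau(q-p)\in F_q$ for all $q\in N_j$. Thus $\xi\in\Lambda_p$, a contradiction. $\square$

**Proof of Theorem 3.** Part (a) is Lemma 2. The set $F_p$ contains the winning offsets in $U_p$ by definition.

Let $\xi\in W_p\setminus\Lambda_p$, and run a winning policy from $p+\delta^2\xi$. Let $\nu$ be the index of the first step that is not short. It is almost surely finite. Almost surely no $y(k)$ lies in $\mathcal Z$, because in type III each step of positive duration has a density. By Lemma 4, the offset $\xi_\nu$ of $y(\nu)$ almost surely lies in $\Lambda_p$. In particular $t_\nu>0$.

The offsets are bounded up to index $\nu$. For rising $f$, (2) and optional stopping therefore give
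$$\mathbb Ef(\xi_\nu)\ge f(\xi)+c\,\delta^{-2}\,\mathbb Et_\nu>f(\xi).$$
This proves (c). It also proves (1) with $W_p$ in place of $F_p$, and (1) follows by continuity of $f$. Part (d) holds because the windows enter only through the guard corridors, and all thresholds on $\delta$ were uniform. $\square$

## 5 Discrete Noise

We prove Theorem 1 in three steps: networks can test closed inequalities, they can solve equations over sets of reals, and such equations define all $\Sigma^1_1$ sets.

Below, $F_p$ and $\Lambda_p$ come from Theorem 3, applied to any network that contains the sites under discussion with their stated options and windows. Window bounds that we do not specify are taken large enough to contain the relevant invariant family, whatever the value of $s$.

**Lemma 5 (Tests).** *Let $\ell=h-\sigma u-c$, with $\sigma\in\{0,\pm\frac12\}$ and $c$ rational, and let $J$ be a bounded subset of $\{\ell=0\}$. There is a group of four sites, with an entry site $z$ at any prescribed rational position, such that $\ell\le0$ on $F_z$ and some invariant family on the group has $J\subseteq A_z$.*

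**Proof.** Let $w=(1,\sigma)$. Choose a rational point $o$ on the line and $R>0$ with $J\subseteq o+(0,R)w$. Put $\varphi_i(\xi)=f_i(\xi-o)$. The sites are $z_i=z_0+iw$ for $0\le i\le3$, and $z=z_1$.

* The sites $z_1$ and $z_2$ have the window bound $\varphi_2<0$. Their only options are $\{z_2,z_3\}$ and $\{z_1,z_0\}$, respectively.
* The sites $z_0$ and $z_3$ have the window bound $\varphi_1<0$ and only the empty option.

Take $A_{z_1}=A_{z_2}=o+(0,R)w$ and $A_{z_0}=A_{z_3}=o-(0,R)w$. These sets lie in the windows. From $o+rw$, use $\tau=-2r/3$ at $z_1$ and $\tau=2r/3$ at $z_2$. The other middle site receives $o+rw/3$, and the end site receives $o-rw/3$. So the family is invariant.

By (1), $\varphi_1\le0$ on $F_{z_0}$ and $F_{z_3}$. Let $\xi\in\Lambda_{z_1}\cup\Lambda_{z_2}$, and let $\xi'$ be its successor at the other middle site. The successor at the end site is $2\xi'-\xi$, so $\varphi_1(\xi')\le\varphi_1(\xi)/2$.

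Write $\ell=a\varphi_1+(1-a)\varphi_2$, where $a=(1-\sigma)/2$. For $0<\theta<a$ the function $\psi=\ell-\theta\varphi_1$ is rising. Let $m<\infty$ be its supremum over $\Lambda_{z_1}\cup\Lambda_{z_2}$. If $\psi(\xi)>0$, then $\varphi_2(\xi)<0$ implies $\varphi_1(\xi)\ge\psi(\xi)$. By (1),
$$m\ge\psi(\xi')\ge\psi(\xi)+\tfrac\theta2\varphi_1(\xi)\ge(1+\tfrac\theta2)\psi(\xi).$$
Hence $m\le0$, and so $\psi\le0$ on $F_z$. Now let $\theta\to0$. $\square$

**Definition 3 (Set equations).** A *system of set equations* has finitely many variables ranging over subsets of $\mathbb R$. Each variable $X$ has a bounded open rational interval $I_X$ and one equation, of the form
$$X=I_X\cap\{c\},\quad X=I_X\cap(Y\cup Z),\quad X=I_X\cap Y\cap Z,\quad\text{or}\quad X=I_X\cap(\lambda Y+(1-\lambda)Z).$$
Here $c$ and $\lambda\notin\{0,1\}$ are rational. We call the last form a *combination*.

We write $X^\circ$ for the value of $X$ in the greatest solution. By monotonicity, that solution contains every family satisfying the equations with $\subseteq$ in place of $=$. We write $X^\bullet$ for the greatest solution when all the intervals are replaced by their closures.

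Combinations with $\{0\}$ give nonzero rational multiples, and $Y+Z=2(\frac12Y+\frac12Z)$. So we may use compound expressions, by introducing auxiliary variables whose intervals are too large to have any effect. Using copies $Y=I_Y\cap(Y'\cup Y')$, we assume that no variable occurs on the right of its own equation, and that the two operands of each combination are distinct copies used nowhere else.

**The network of a system.** Give each variable $X$ a site $p_X$ on the axis $h=0$. If $I_X=(l,r)$, its window has the bounds $f_1<r$ and $f_2<-l$, and meets the axis exactly in $I_X\times\{0\}$. For a combination, place
$$p_Y=p_X+(1-\lambda,0),\qquad p_Z=p_X-(\lambda,0).$$
Far to the right add two tests for $\ell=h$, with $J$ containing all the sets $I_X\times\{0\}$. Their entry sites $\top$ and $\bot$ have heights $1$ and $-1$. For each constant $c$ add two tests for $\ell=h\pm\frac12(u-c)$, with $J=\{(c,0)\}$ and entry sites $z_c^\pm$ on the axis. The options are as follows.

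| Equation for $X$ | Options of $p_X$ |
|---|---|
| constant $c$ | $\{z_c^+,z_c^-,\top,\bot\}$ |
| union | $\{p_Y,\top,\bot\}$ and $\{p_Z,\top,\bot\}$ |
| intersection | $\{p_Y,p_Z,\top,\bot\}$ |
| combination | $\{p_Y,p_Z\}$ |

Spacing the groups apart makes the abscissas distinct and puts all edge slopes in $(-1,1)$. Any rational $s\in(0,1)$ that is not an edge slope may be used. We abbreviate $F_{p_X}$ and $\Lambda_{p_X}$ to $F_X$ and $\Lambda_X$.

**Lemma 6.** *The sets $X^\circ\times\{0\}$ extend to an invariant family, and $h\le0$ on every $\Lambda_X$ and $F_X$. In types I and II, $(u,0)\in F_X$ implies $u\in X^\circ$.*

**Proof.** Add the invariant families of Lemma 5. At a combination, write $u=\lambda y+(1-\lambda)z$ with $y\in Y^\circ$ and $z\in Z^\circ$, and take $\tau=y-z$. At the other variables take $\tau=0$. This proves invariance.

Let $(u,h)\in\Lambda_X$ with witness $\tau$. If $X$ is not a combination, the successors at $\top$ and $\bot$ have heights $h+\tau$ and $h-\tau$. Lemma 5 gives
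$$|\tau|\le-h. \tag{4}$$
So $h\le0$ on $\Lambda_X$, and on $F_X$ by (1). The edges of a combination are horizontal and lead to copies, so the same holds there.

In types I and II, Theorem 3(c) now shows that $(u,0)\in F_X$ implies $(u,0)\in\Lambda_X$. In particular $u\in I_X$. At a combination, the successors $(y,0)\in F_Y$ and $(z,0)\in F_Z$ satisfy $u=\lambda y+(1-\lambda)z$. Elsewhere $\tau=0$ by (4), and at a constant the two tests force $u=c$. So the sets $\{u:(u,0)\in F_X\}$ satisfy all the equations with $\subseteq$. $\square$

**Lemma 7.** *Let $\mathcal A\subseteq\{0,1\}^{\mathbb N}$ be $\Sigma^1_1$. There are a base $\beta\ge5$ and a system containing equations*
$$K=(-1,1)\cap\bigl(\tfrac1\beta K\cup\tfrac1\beta(K+\{1\})\bigr),\qquad E=(-1,1)\cap K\cap E' \tag{5}$$
*such that $E^\circ=\{[\alpha]:\alpha\in\mathcal A\}$. If $\mathcal A$ is $\Pi^0_1$, we can also have $E^\bullet=E^\circ$.*

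**Proof.** Consider a nondeterministic Turing machine whose one-way infinite tape carries $\alpha$ on a read-only track. Using (F1), it guesses $\omega(0),\omega(1),\dots$ in unary and checks $R$ after each guess. It passes through an accepting state after each success, and halts after a failure. Its initial state is accepting and is never revisited. Thus $\alpha\in\mathcal A$ exactly when some run visits accepting states infinitely often.

A *row* is a configuration with an extra *timer* bit in each cell. Write $r\vdash r'$ if

* the configuration of $r'$ is a successor of that of $r$; and
* when the state of $r$ is not accepting, the timer of $r$ starts with $0$ and the timer of $r'$ is its left shift.

The initial row $r(\alpha)$ has timer $100\cdots$. Then $\alpha\in\mathcal A$ exactly when there is an infinite chain $r(\alpha)\vdash r^1\vdash r^2\vdash\cdots$ in which no timer is identically zero. Indeed, in such a chain the first $1$ moves left at every nonaccepting step, so accepting states recur. Conversely, given such a run, mark in each row the number of steps remaining until an accepting state.

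Number the letters $0,\dots,m-1$, with $m$ a multiple of $4$, so that the timer is the lowest binary digit and the input is the next. Let $\beta=m^2+1$. Then $[r(\alpha)]=c_0+2[\alpha]$ for a rational $c_0$.

There is a nondeterministic finite automaton over the digits $r_i+mr'_i$ that, whenever $r$ is a row, has an infinite run exactly when $r'$ is a row with $r\vdash r'$. It guesses the machine transition at the outset and checks neighboring cells. For any finite automaton with digits at most $\beta-2$, consider the equations
$$Y_q=(-1,1)\cap\bigcup_{q\xrightarrow{a}q'}\tfrac1\beta(\{a\}+Y_{q'}),$$
writing an empty union as $\{0\}\cap\{1\}$. Unfolding them and using boundedness shows that $Y_q^\circ=Y_q^\bullet$ is the set of codes of infinite words readable from $q$. In this way we obtain a variable $Y$ for the automaton above, and a variable $K_0$ for all words with even digits below $m$. Likewise, $K^\circ=K^\bullet$ is the set of codes of binary words. Add
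$$K_+=(0,1)\cap K,\qquad X=(-1,1)\cap(K_0+K_+)\cap(Y-mX),\qquad E'=\tfrac12(X-\{c_0\}).$$

The set $K_0^\circ+K_+^\circ$ consists of the codes of words with nonzero timer. The sum $[r]+m[r']$ has the digits $r_i+mr_i'\le\beta-2$, which determine $r$ and $r'$. Hence the code of a row lies in $X^\circ$ exactly when that row starts an infinite chain with nonzero timers. This gives the formula for $E^\circ$.

Closing the intervals only removes the condition that timers be nonzero. If $\mathcal A$ is $\Pi^0_1$, use instead a machine that runs forever exactly on $\mathcal A$, and make all its states accepting. The timers are then irrelevant, so $E^\bullet=E^\circ$. $\square$

**Proof of Theorem 1.** Apply Theorem 3, in type I or II, to the network of the system in Lemma 7. If $\alpha\in\mathcal A$, then $p_E+\delta^2([\alpha],0)$ wins by Lemma 6 and Theorem 3(a). Conversely, if this point wins with tolerance $H$, then $([\alpha],0)\in F_E$. Lemma 6 gives $[\alpha]\in E^\circ$, so $\alpha\in\mathcal A$. Finally, rescale positions and dwell times by $1/H$. $\square$

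## 6 Continuous Noise

With densities the sets $F_p$ are closed, and the strict inequality that defines $K_+$ is lost. We show first that the network still solves the closed equations, with a linear error bound. We then add a loop that can run forever only if a point of $E^\circ$ is approached from the left.

For $\kappa>0$ define
$$X(\kappa)=\{u:(u,h)\in F_X\text{ for some }h>-\kappa\}.$$

**Lemma 8.** *In the network of a system from Lemma 7, $\bigcap_{\kappa>0}\overline{E(\kappa)}\subseteq E^\bullet$. Moreover,*
$$\mathrm{dist}(u,K^\circ)\le C\kappa\qquad(u\in E(\kappa),\ \kappa>0),$$
*where $C$ depends only on the equations and the positions of their sites and tests.*

**Proof.** Let $u\in X(\kappa)$. By (1) for the rising function $(u',h')\mapsto h'-\frac12|u'-u|$, some $(u',h')\in\Lambda_X$ satisfies $h'-\frac12|u'-u|>-\kappa$. Since $h'\le0$, we get $h'>-\kappa$ and $|u'-u|<2\kappa$. The window puts $u'$ within $\kappa$ of $I_X$.

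The successors at sites on the axis all have height $h'$. Unless $X$ is a combination, (4) gives $|\tau|<\kappa$. It follows that $u$ is within $O(\kappa)$ of $I_X$ and, according to the equation for $X$, within $O(\kappa)$ of

* the constant $c$, by its two tests;
* the set $Y(\kappa)\cup Z(\kappa)$;
* each of $Y(\kappa)$ and $Z(\kappa)$; or
* the set $\lambda Y(\kappa)+(1-\lambda)Z(\kappa)$.

The constants depend only on the stated data. The sets $X(\kappa)$ are bounded and decrease as $\kappa\downarrow0$. Passing to convergent subsequences shows that the sets $\bigcap_\kappa\overline{X(\kappa)}$ satisfy the closed equations with $\subseteq$. This proves the first claim.

The right side for $K$ in (5) is built from constants, unions and combinations. So each point of $K(\kappa)$ is within $O(\kappa)$ of $\frac1\beta(K(\kappa)+\{0,1\})$. If $K(\kappa)$ is nonempty, the finite number $r=\sup_{u\in K(\kappa)}\mathrm{dist}(u,K^\circ)$ therefore satisfies $r\le r/\beta+O(\kappa)$. Finally, each point of $E(\kappa)$ is within $O(\kappa)$ of $K(\kappa)$. $\square$

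**Proof of Theorem 2.** Let $\mathcal A$ be the $\Pi^0_1$ set of sequences $\alpha$ such that $(j_1,\dots,j_i)\in\mathcal T_n$ whenever $i\ge1$ and $\alpha$ begins with $0^n1\,0^{j_1}1\cdots0^{j_i}1$. Take a system from Lemma 7 with $E^\bullet=E^\circ$, and put $a_n=\beta^{-n-1}$. The points of $K^\circ\cap(a_n/2,2a_n]$ are exactly the codes of sequences that begin with $0^n1$.

*The loop.* Lay out the network with $p_E$ leftmost, and take $C$ from Lemma 8. Choose an integer $k\ge1$ such that $3k-2\ge C$ and $s=1/(3k+1)$ is not an edge slope. Add three sites.

| Site | Position | Option | Specified window bounds |
|---|---|---|---|
| $q_1$ | $p_E+(-2,1)$ | $\{p_E,q_2\}$ | $f_3<0,\quad f_1<2a_n\bigl(1-\frac1{3k+3}\bigr)$ |
| $q_2$ | $q_1+(-2k-1,k)$ | $\{q_3\}$ | none |
| $q_3$ | $q_1+(-2k,k)$ | $\{q_1\}$ | $f_2<0$ |

Their other bounds equal $2$. The new edges have slopes in $(-1,0]$, so we have a network. Only one window bound depends on $n$. By Theorem 3(d) in type III, we get a fixed system, a fixed target and computable workspaces $S_n$. Put
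$$O_n=q_2+\delta^2\{(u,h):|u|<1,\ a_n/2<3h<a_n\}.$$

*(a)* Suppose that $\mathcal T_n$ has an infinite branch, and let $\Theta\in(a_n,2a_n)$ be the code of the corresponding sequence. Replacing tails of that sequence by zeros gives points of $E^\circ$ below $\Theta$ and arbitrarily close to it. Extend the invariant family of Lemma 6 by
$$\begin{aligned}
A_{q_1}&=\{(e-2\tau,\tau):\ e\in E^\circ,\ 0<e<(3k+3)\tau<\Theta\},\\
A_{q_2}&=\{(u,h):\ |u|<1,\ 0<3h<\Theta\},\\
A_{q_3}&=\{(e-2h,h):\ e\in E^\circ,\ 0<3h<e<\Theta\}.
\end{aligned}$$
These sets lie in the windows. At $q_1$, the bound $f_3<0$ reads $e<(3k+3)\tau$, and $f_1=e-\tau<\Theta(1-\frac1{3k+3})$. At $q_3$, the bound $f_2<0$ reads $3h<e$.

From $A_{q_2}$, choose $e\in E^\circ\cap(3h,\Theta)$ and move horizontally into $A_{q_3}$. From $A_{q_3}$, keep $e$ and move along $(2,-1)$ into $A_{q_1}$. From $(e-2\tau,\tau)\in A_{q_1}$, the parameter $\tau$ gives $(e,0)$ at $p_E$, and
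$$(e-(2k+3)\tau,\ (k+1)\tau)\in A_{q_2}.$$
So the family is invariant, and every point of $O_n$ wins with every tolerance.

*(b)* Suppose that a point of $O_n$ wins with tolerance $H$. We show that $n\in\mathrm{IF}$. Let
$$\Theta=\sup_{\Lambda_{q_1}}(u+2h)<\infty .$$
By (1), $u+2h\le\Theta$ on $F_{q_1}$. The edge from $q_3$ preserves $u+2h$, and the window of $q_3$ forces $h<u$. Hence $3h\le\Theta$ on $\Lambda_{q_3}$. Using (1) and the horizontal edge from $q_2$, the same bound holds on $F_{q_3}$, on $\Lambda_{q_2}$ and on $F_{q_2}$. The winning point then gives $\Theta>a_n/2$.

Choose $\xi_i\in\Lambda_{q_1}$ with $(u+2h)(\xi_i)\to\Theta$, and witnesses $\tau_i$. Write the successor at $p_E$ as $(e_i,-\kappa_i)\in F_E$, where $\kappa_i\ge0$. Then $\xi_i=(e_i-2\tau_i,\ \tau_i-\kappa_i)$, so $e_i-2\kappa_i\to\Theta$. The bound $f_3<0$ at $q_1$ and the bound $3h\le\Theta$ on $F_{q_2}$ give
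$$e_i+(3k+1)\kappa_i<(3k+3)\tau_i\le\Theta+3\kappa_i. \tag{6}$$
Thus $(e_i-2\kappa_i)+3k\kappa_i<\Theta$. It follows that $\kappa_i\to0$, $e_i\to\Theta$ and $(3k+3)\tau_i\to\Theta$. Passing to the limit in the bound on $f_1(\xi_i)=e_i-\tau_i-\kappa_i$ gives $\Theta\le2a_n$.

By Lemma 8, $\Theta\in E^\bullet$. So $\Theta=[\alpha]$ for some $\alpha\in\mathcal A$ beginning with $0^n1$. The same lemma, with $\kappa\downarrow\kappa_i$, gives points $e_i'$ of the compact set $K^\circ$ with $|e_i'-e_i|\le C\kappa_i$. By (6),
$$e_i'\le e_i+(3k-2)\kappa_i<\Theta,\qquad e_i'\to\Theta .$$
A binary sequence smaller than $\alpha$ first differs from it at a position where $\alpha$ has a $1$. If $\alpha$ had finitely many ones, the smaller points of $K^\circ$ would therefore stay a positive distance from $\Theta$. So $\alpha$ has infinitely many ones, and it encodes an infinite branch of $\mathcal T_n$.

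Rescaling by $1/H$ completes the proof. $\square$

## 7 Algorithms

We first show that the lower bounds are exact.

**Lemma 9.** *In every dimension, Problem 1 is $\Sigma^1_1$. Deciding whether the success probability can be made arbitrarily close to $1$ is $\Pi^0_2$.*

**Proof.** Let $\pi$ be the average of the modes. Each mode has a bounded density with respect to $\pi$, so the choices at step $k$ matter only up to $\pi^{\otimes k}$-null sets. Code them by a sequence of rational-valued step functions on rational boxes that converges in $\pi^{\otimes k}$-measure at a prescribed rate. A policy is then coded by an element of $\mathbb N^{\mathbb N}$, and being a code is arithmetical.

Success within $k$ steps is the event that
$$\chi_k=\max_{j\le k}\ \min\bigl\{\mathrm{dist}(x([0,t_j]),\mathbb R^n\setminus S),\ \varepsilon-\|y(j)-x_t\|\bigr\}$$
is positive. This is a computable continuous function of the dwell times and rates. The numbers $\mathbb E\min(1,i\chi_k^+)$ are computable from the instance and the code, and their supremum over $i$ and $k$ is the success probability. So being the code of a winning policy is arithmetical, which proves the first claim.

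The same formula shows that the supremum over all policies equals the supremum over finite-horizon rational step-function policies. It is thus a supremum of uniformly computable reals, which proves the second claim. $\square$

**Corollary 1.** *Problem 1 is $\Sigma^1_1$-complete in the plane, both for one fixed discrete mode and for two fixed continuous modes. On the line it is decidable.*

**Proof.** For the plane, combine Lemma 9 with Theorem 2, and with Theorem 1 for $\mathcal A=\{1^{n+1}0^\infty:n\in\mathrm{IF}\}$.

On the line we argue as in [15]. Apart from trivial cases, the target ball meets the interval $S$ on one side of $x_s$. If some mean points to that side, Lemma 1 applies. Otherwise the stopped displacement toward that side under a winning policy would be a bounded supermartingale that starts at zero and ends positive. $\square$

**Corollary 2.** *There are a planar workspace, a target disc and a single discrete mode such that:*

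a. *the set of rational winning starts is $\Sigma^1_1$-complete;*

b. *the set of all winning starts is not Borel;*

c. *some rational start wins, but none of its winning policies has a hyperarithmetical code;*

d. *some rational start loses, although its success probability can be made arbitrarily close to $1$.*

**Proof.** Take $\mathcal A_0$ from (F3), and apply Theorem 1 to
$$\mathcal A=\{0\alpha:\alpha\in\mathcal A_0\}\cup\{1^{n+1}0^\infty:n\in\mathrm{IF}\}.$$
This gives (a). It gives (b) because $\alpha\mapsto a+[0\alpha]\,b$ is continuous. If (c) failed, the set in (a) would be $\Pi^1_1$ by (F4). If (d) failed, it would be $\Pi^0_2$ by Lemma 9. Both contradict (F2). $\square$

The means in our constructions lie in an open half-plane, but outside the supports of their modes. If they lie in the supports, as they do when the supports are convex, Lemma 1 has an approximate converse.

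**Proposition 1.** *Let $S\subset\mathbb R^n$ be bounded and open. Suppose that each mode contains its mean in its support, and that some linear $f$ is positive on all the means. If $x_s$ wins with tolerance $\varepsilon$, then for every $r>0$ the expected system can reach $B(x_t,\varepsilon+r)$ from $x_s$ inside the $r$-neighborhood of $S$.*

**Proof.** Normalize so that $f(\overline\mu)\ge1$ for every mode, and fix $T>\sup_Sf-f(x_s)+\|f\|r$. Run a winning policy, and call a step *long* if it lasts more than $\theta$. On each long step that starts before time $T$, condition the rate to lie within $r/(2T)$ of its mean. At most $T/\theta+1$ steps are affected. So the new law is absolutely continuous with respect to the old one, and the policy still succeeds almost surely.

Let $\overline x(t)$ be the trajectory of the expected system under the same schedule. Up to time $T$, the long steps contribute at most $r/2$ to $\|x-\overline x\|$. The other steps that start before $T$ contribute a martingale with second moment at most $L^2\theta(T+\theta)$. For small $\theta$, Doob's inequality gives a successful run on which $\|x-\overline x\|<r$ up to time $T$ or arrival, whichever is first. Arrival comes first, since otherwise $f(x(T))>\sup_Sf$. The schedule of this run is the one required. $\square$

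## 8 Conclusion

Almost-sure reachability between all pairs of points of a bounded connected open set depends only on the mean rates [15]. We have shown that between a given pair of points it is $\Sigma^1_1$-complete, already in a bounded planar polygonal workspace, with one discrete mode or two continuous ones. In particular, no sound proof system with finite, mechanically checkable proofs can certify all feasible instances, or all infeasible ones.

Two questions remain open. Is the problem exactly decidable for modes with convex supports, where Proposition 1 gives only an approximate answer? And can hardness survive small perturbations of the walls, as Theorem 2 shows that it survives perturbations of the start?
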